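\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\i}{\mathrm{i}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1 \rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dive}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Wave equation with hyperbolic boundary condition: the attainable decay rates around star-shaped planar obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the wave equation in a bounded planar Lipschitz domain. One boundary curve carries its own wave equation, with the same speed, and the rest of the boundary is damped by a Robin velocity feedback. We show that this system is never exponentially stable. We then determine how fast strong solutions can be made to decay by shaping the domain. For a nondecreasing function $g\geq0$, the rate $e^{-g(t)}$ holds on some domain lying between two strictly star-shaped Lipschitz curves if and only if $\int_1^\infty (g(t)/t)^2\,\d t<\infty$. Thus $\exp(-t^p)$ is attainable in this class exactly when $p<1/2$, and a $\mathcal C^1$-small corrugation of an annulus is enough. If, in the same class, the dynamic curve is required to be $\mathcal C^{1,\beta}$ with $0<\beta\leq1$, the supremum of the attainable polynomial exponents is $2+1/\beta$. The obstructions come from a sum rule for the radiation of a wave that travels along a Lipschitz curve at the speed of the surrounding medium.
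\end{abstract}

{\small\textbf{Keywords.} Wave equation, dynamic boundary conditions, indirect stabilization, Lipschitz domains, resolvent estimates, sum rules.}

\section{Introduction and main results}

\subsection{Background}

Throughout, $\Omega\subset\R^2$ is a bounded Lipschitz domain with boundary $\Gamma$. The closed curve $\Gamma_0$ is one connected component of $\Gamma$, and $\Gamma_1\triangleq\Gamma\setminus\Gamma_0$ is non-empty. With $s$ the arclength, $\nu$ the outward normal and $\alpha>0$ a fixed gain, the system under study is
\begin{subequations}\label{eq:pde}
\begin{align}
&\partial_{tt}u-\Delta u=0 &&\mbox{in }\Omega\times(0,+\infty),\\
\label{eq:hbc}
&\partial_{tt}u-\partial_{ss}u=-\partial_\nu u &&\mbox{on }\Gamma_0\times(0,+\infty),\\
&\partial_\nu u+u=-\alpha\partial_tu &&\mbox{on }\Gamma_1\times(0,+\infty).
\end{align}
\end{subequations}
The curve $\Gamma_0$ is not damped. Its energy can only be dissipated after being radiated into $\Omega$.

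Vanspranghe \cite{Van22} studied \eqref{eq:pde} on smooth domains of any dimension. That paper proves semi-uniform stability and, under multiplier conditions modeled on a strictly convex obstacle, the rate $t^{-1/2}$ for the energy norm of strong solutions. It leaves exponential stability open. Among related works, \cite{Vit17} treats well-posedness of nonlinear versions of \eqref{eq:hbc}, and \cite{Buf17} proves logarithmic decay for damped waves with Ventcel conditions. When the damping acts on the dynamic boundary itself, \cite{PV25} obtains the energy decay rate $1/t$ on smooth domains under geometric control. Observability from the other part of the boundary is studied in \cite{BDEM22} for an annulus, and in \cite{CEMZ24} for strongly convex obstacles whose surface waves are faster than the interior ones.

We ask how efficient the indirect damping in \eqref{eq:pde} can be when the shape of the domain is free. Since the two speeds agree, a wave on $\Gamma_0$ is exactly glancing, and its radiation is very sensitive to the fine structure of the curve. Two effects compete.
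\begin{enumerate}
\item Corrugations make the boundary wave radiate, as a charge moving along a grating does in the Smith--Purcell effect \cite{SP53}. We use this to obtain decay faster than any power of $t$.
\item A Lipschitz curve cannot be corrugated everywhere at all scales. We show that, as a result, the radiation rates of successive octaves of frequency form a convergent series. This has to be proved with no curvature and no parametrix available, and in the presence of whispering gallery modes that may resonate with the boundary wave.
\end{enumerate}
The second statement is reminiscent of the Bode-type sum rules for passive systems \cite{BLG11}, although we do not derive it from them. For star-shaped geometries, it turns out to be the only constraint.

\textbf{Notation.} We write $\|\cdot\|_\Omega$ and $\|\cdot\|_{\Gamma_i}$ for $L^2$ norms, $X=(x,y)$ for the position vector, $\tau$ for the unit tangent and $L$ for the length of $\Gamma_0$. We set $\mathbb L\triangleq(2\pi/L)\mathbb Z$ and $e_\phi\triangleq(\cos\phi,\sin\phi)$ for $\phi\in\mathbb C$. The dot product is bilinear. The notation $a\lesssim b$ means $a\leq Cb$, with $C$ independent of the frequency and of the functions being estimated, and $a\sim b$ means $a\lesssim b\lesssim a$. Symbols introduced inside a proof are local to it.

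\subsection{Main statements}

Let $H\triangleq L^2(\Omega)\times L^2(\Gamma_0)$ and $V\triangleq\{u\in H^1(\Omega):u_{|\Gamma_0}\in H^1(\Gamma_0)\}$, with
\[
\|u\|_V^2\triangleq\|\nabla u\|_\Omega^2+\|\partial_su\|_{\Gamma_0}^2+\|u\|_{\Gamma_1}^2 .
\]
System \eqref{eq:pde} defines a contraction semigroup $\S_t=e^{-t\A}$ on $\H\triangleq V\times H$, and $\A$ is invertible (Subsection \ref{sec:prel}). The decay of strong solutions is measured by $\|\S_t\A^{-1}\|$. Our first result settles the question of \cite{Van22} in the plane, with no smoothness or geometrical assumption beyond the standing ones.

\begin{theorem}\label{th:nonexp}
We have $\|\S_t\A^{-1}\|\to0$ as $t\to+\infty$, but $\{\S_t\}$ is not exponentially stable.
\end{theorem}

We call $\Omega$ a \emph{star-shaped shell} if, for some $c_*>0$,
\begin{equation}\label{eq:star}
X\cdot\nu\leq-c_*\ \mbox{ a.e. on }\Gamma_0,\qquad X\cdot\nu\geq c_*\ \mbox{ a.e. on }\Gamma_1 .
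\end{equation}
The main result describes all the decay and resolvent bounds that such domains can satisfy.

\begin{theorem}\label{th:main}
Let $g:[0,\infty)\to[0,\infty)$ and $M:[0,\infty)\to(0,\infty)$ be nondecreasing.
\begin{enumerate}[label=(\alph*)]
\item There exists a star-shaped shell for which $\|\S_t\A^{-1}\|=O(e^{-g(t)})$ if and only if
\begin{equation}\label{eq:g}
\int_1^\infty\Big(\frac{g(t)}{t}\Big)^2\d t<\infty .
\end{equation}
\item There exists a star-shaped shell for which $\|(\A-\i\omega)^{-1}\|=O(M(|\omega|))$, $\omega\in\R$, if and only if
\begin{equation}\label{eq:M}
\int_1^\infty\frac{\d\omega}{\omega M(\omega)}<\infty .
\end{equation}
\end{enumerate}
In both cases, when the integral converges, $\Gamma_1$ can be taken to be the circle of radius $2$, and $\Gamma_0$ a $\mathcal C^1$ curve that is smooth except at one point and arbitrarily $\mathcal C^1$-close to the unit circle.
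\end{theorem}

For instance, the rate $\exp(-\sqrt t/\log t)$ is achieved by a slightly perturbed annulus, whereas no star-shaped shell achieves $\exp(-c\sqrt t)$ with $c>0$. The next theorem shows that limited smoothness is indispensable for fast decay.

\begin{theorem}\label{th:holder}
Let $0<\beta\leq1$.
\begin{enumerate}[label=(\alph*)]
\item For every star-shaped shell with $\Gamma_0$ of class $\mathcal C^{1,\beta}$, there is $c>0$ such that $\|\S_t\A^{-1}\|\geq c\,t^{-2-1/\beta}$ for all $t\geq1$.
\item For every $0<p<2+1/\beta$, there is a star-shaped shell with $\Gamma_0$ of class $\mathcal C^{1,\beta}$ such that $\|\S_t\A^{-1}\|=O(t^{-p})$.
\end{enumerate}
\end{theorem}

In particular, a smooth star-shaped shell never does better than $t^{-3}$. We do not decide whether the endpoint $p=2+1/\beta$ is attained, and we do not treat higher dimensions. Section \ref{sec:sum} proves the sum rule. Section \ref{sec:lower} deduces Theorem \ref{th:nonexp} and the negative halves of Theorems \ref{th:main} and \ref{th:holder}. The positive halves are proved in Section \ref{sec:upper}.

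\subsection{Preliminaries and operator model}\label{sec:prel}

Let $V'$ be the antidual of $V$, so that $V\subset H\subset V'$. Define $A_0,B_0:V\to V'$ as the operators associated with the forms $(u,w)_V$ and $\alpha\int_{\Gamma_1}u\overline w\,\d s$, and set
\[
\D(\A)\triangleq\{[u,v]\in V\times V:A_0u+B_0v\in H\},\qquad \A[u,v]\triangleq[-v,A_0u+B_0v].
\]
The following facts are proved in \cite{Van22} for smooth domains. We have $\re(\A[u,v],[u,v])_\H=\alpha\|v\|^2_{\Gamma_1}$. The inverse $\A^{-1}[u,v]=[A_0^{-1}(v+B_0u),-u]$ is compact, because $B_0$ and the embeddings above are. Hence $\A$ is maximal monotone with discrete spectrum. An eigenfunction with imaginary eigenvalue has zero Cauchy data on $\Gamma_1$. Its extension by zero across $\Gamma_1$ solves the Helmholtz equation, so it vanishes by analyticity. Thus $\A$ has no imaginary spectrum, and $\|\S_t\A^{-1}\|\to0$ by \cite{BD08}.

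Let $u\in H^1(\Omega)$ with $\Delta u\in L^2(\Omega)$. By Ne\v cas' theorem \cite[Theorem 4.24]{McL00}, $u_{|\Gamma_i}\in H^1(\Gamma_i)$ if and only if $\partial_\nu u\in L^2(\Gamma_i)$. When this holds for $i=0,1$, the Rellich identity
\begin{multline}\label{eq:rellich}
\int_\Gamma(h\cdot\nu)\{|\partial_\nu u|^2+k^2|u|^2-|\partial_su|^2\}+2(h\cdot\tau)\re(\partial_su\,\partial_\nu\overline u)\,\d s\\
=\int_\Omega2\re(J_h\nabla u\cdot\nabla\overline u)+(\dive h)\{k^2|u|^2-|\nabla u|^2\}+2\re\big((\Delta u+k^2u)\,h\cdot\nabla\overline u\big)\,\d X
\end{multline}
is valid for real $k$ and smooth real vector fields $h$ with Jacobian matrix $J_h$. This follows from the density of $\mathcal C^\infty(\overline\Omega)$ among such $u$; see \cite{CD98,MS14}. Every Lipschitz domain has a \emph{transversal} field, that is, a smooth $h$ with $h\cdot\nu\geq c>0$ a.e. on $\Gamma$.

Put $\P_\omega\triangleq A_0-\i\omega B_0-\omega^2$. For $(F,G)\in H$, the equation $\P_\omega u=(F,G)$ means that $\theta\triangleq u_{|\Gamma_0}$ is in $H^2(\Gamma_0)$ and
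\begin{align}
\label{eq:bulk}
&-(\Delta+\omega^2)u=F\ \mbox{ in }\Omega,\qquad u=\theta\ \mbox{ on }\Gamma_0,\qquad\partial_\nu u+u=\i\alpha\omega u\ \mbox{ on }\Gamma_1,\\
\label{eq:string}
&-\theta''-\omega^2\theta+\partial_\nu u=G\ \mbox{ on }\Gamma_0 .
\end{align}
The number $\i\omega$ is an eigenvalue of $\A$ if and only if $\P_\omega$ has a kernel. We need a classical Morawetz-type bound for \eqref{eq:bulk}; see \cite{GPS19} and its references for results of this kind.

\begin{lemma}\label{lem:mor}
Assume \eqref{eq:star}. There is $c_0>0$ such that, for real $k\geq1$, complex $\omega$ with $|\omega-k|<c_0$, $F\in L^2(\Omega)$ and $\theta\in H^1(\Gamma_0)$, problem \eqref{eq:bulk} has a unique solution. It depends holomorphically on $\omega$, and
\[
k\|u\|_\Omega+k\|u\|_{\Gamma_1}+\|\partial_\nu u\|_{\Gamma_0}\lesssim\|F\|_\Omega+k\|\theta\|_{\Gamma_0}+\|\theta'\|_{\Gamma_0}.
\]
\end{lemma}

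\begin{proof}
First let $\omega=k$, and allow a source $F_1$ in the Robin condition. Let $\mathsf D$ be the right-hand side above plus $\|F_1\|_{\Gamma_1}$, and let $\mathsf E\triangleq k\|u\|_\Omega+\|\partial_\nu u\|_{\Gamma_0}$. The imaginary and real parts of Green's formula give $k^2\|u\|_{\Gamma_1}^2\lesssim\mathsf D(\mathsf E+\mathsf D)$ and $\|\nabla u\|_\Omega\lesssim\mathsf E+\mathsf D$. Take $h=X$ in \eqref{eq:rellich}. By Young's inequality, the integral over $\Gamma_1$ is at most $C(k^2\|u\|_{\Gamma_1}^2+\|F_1\|_{\Gamma_1}^2)$. We obtain $\mathsf E^2\lesssim\mathsf D(\mathsf E+\mathsf D)$, hence the estimate. For $\omega$ near $k$, treat $(\omega^2-k^2)u$ and $\i\alpha(\omega-k)u$ as sources and absorb them. Existence and holomorphy follow from Fredholm theory.
\end{proof}

\section{Radiation of boundary waves and sum rule}\label{sec:sum}

Condition \eqref{eq:star} is not used in this section. For real $\omega\geq1$ and $\theta=\sum_{n\in\mathbb L}\theta_ne^{\i ns}$, let
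\[
[\theta]_\omega^2\triangleq\sum_{n\in\mathbb L}\big(1+(|n|-\omega)^2\big)|\theta_n|^2,\qquad N_\omega(w)^2\triangleq\omega^2\|w\|_\Omega^2+\|(\Delta+\omega^2)w\|_\Omega^2 .
\]
Let $\mathcal W\triangleq\{w\in H_0^1(\Omega):\Delta w\in L^2(\Omega)\}$. Green's formula and \eqref{eq:rellich} with a transversal field give $\|\nabla w\|_\Omega+\|\partial_\nu w\|_{\Gamma_0}\lesssim N_\omega(w)$ on $\mathcal W$. We measure the coupling between boundary waves and interior waves by the bounded function
\[
\gamma(\omega)\triangleq\sup\Big\{\Big|\int_{\Gamma_0}\theta\,\partial_\nu w\,\d s\Big|^2:[\theta]_\omega\leq1,\ w\in\mathcal W,\ N_\omega(w)\leq1\Big\}.
\]
If $|\omega-\omega'|\leq1$, both norms change by a factor at most $1+C|\omega-\omega'|$ when $\omega$ is replaced by $\omega'$. Therefore
\begin{equation}\label{eq:slow}
\gamma(\omega')\leq e^{C|\omega-\omega'|}\gamma(\omega).
\end{equation}

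\begin{proposition}\label{prop:sum}
Let $\gamma_j\triangleq2^{-j}\int_{2^j}^{2^{j+1}}\gamma(\omega)\,\d\omega$. Then $\sum_{j\geq0}\gamma_j<\infty$. If $\Gamma_0$ is of class $\mathcal C^{1,\beta}$, then $\gamma_j\lesssim2^{-j\beta/(1+2\beta)}$.
\end{proposition}

\begin{proof}
We rewrite the Helmholtz equation as a family of transport equations along $\Gamma_0$, indexed by a direction $\phi$, and then construct test functions for that family. Throughout, $\lambda=2^j$ is large and $\omega\in[\lambda,2\lambda]$.

\textbf{Step 1: Localization.}
By \eqref{eq:slow}, we can choose $\theta$ and $w$, piecewise constant in $\omega$, such that $[\theta]_\omega+N_\omega(w)\lesssim1$ and $\gamma(\omega)\lesssim|\int\theta\,\partial_\nu w\,\d s|^2$. Split $\theta$ according to the sign of $n$ and use a partition of unity on $\Gamma_0$. Up to complex conjugation, it suffices to estimate
\[
I(\omega)\triangleq\Big|\int a(s)e^{-\i\omega s}\partial_\nu w\,\d s\Big|,
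\]
where $a=a_\omega$ is bounded in $H^1$ and supported in a fixed short arc.

After a rotation, $\Omega$ coincides near that arc with $\{y>f(x)\}$, where $f$ is Lipschitz on $\R$ and $f'$ has compact support. Parametrize the whole graph by arclength as $z(s)=(x(s),f(x(s)))$, so that
\[
z'(s)=e_{\vartheta(s)},\qquad|\vartheta(s)|\leq\vartheta_0<\pi/2,\qquad\operatorname{supp}a\subset[1,2].
\]
Multiply $w$ by a fixed cutoff equal to $1$ near the arc, and extend it by zero. Then $w\in H^1(\R^2)$ has compact support in $\{y\geq f(x)\}$, and $(\Delta+\omega^2)w$ is the measure $\mu\triangleq F\,\d X+\varphi\,\d s$, where $\varphi\triangleq-\partial_\nu w$ on the graph. Moreover, in $L^2$ norms,
\[
\omega\|w\|+\|\nabla w\|+\|F\|+\|\varphi\|\lesssim1 .
\]
Fix an even function $\chi\in\mathcal C_c^\infty(-\pi/2,\pi/2)$, nonincreasing in $|\phi|$ and equal to $1$ near $[-\vartheta_0,\vartheta_0]$. Denote by $\av{\cdot}$ the mean over $\phi\in(-\pi,\pi)$, and set
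\[
b(s,\phi)\triangleq1-e_\phi\cdot z'(s)\in[0,2],\qquad\|D\|_b^2\triangleq\int_0^3\av{b|D|^2}\,\d s .
\]
Note that $b\geq c>0$ on the support of $1-\chi$.

\textbf{Step 2: Transport equations.}
For a.e. $s$, define an entire function of $\phi$ by
\begin{equation}\label{eq:Phi}
\Phi(s,\phi)\triangleq\int_0^\infty(\partial_xw+\i\omega w\cos\phi)\big(z(s)+(0,t)\big)e^{-\i\omega t\sin\phi}\,\d t .
\end{equation}
Take the Fourier transform in $y$ of $(\Delta+\omega^2)w=\mu$ at the frequency $\omega\sin\phi$, and factor $\partial_x^2+\omega^2\cos^2\phi$. Since $w$ has compact support, we may integrate from either side:
\begin{equation}\label{eq:two}
\Phi(s,\phi)=\int_{x<x(s)}e^{\i\omega e_\phi\cdot(z(s)-X)}\,\d\mu(X)=-\int_{x>x(s)}e^{\i\omega e_\phi\cdot(z(s)-X)}\,\d\mu(X).
\end{equation}
In particular,
\begin{equation}\label{eq:trPhi}
\partial_s\Phi=\i\omega(e_\phi\cdot z')\Phi+\varphi+\widehat F,\qquad\widehat F\triangleq x'(s)\int_0^\infty F\big(z(s)+(0,t)\big)e^{-\i\omega t\sin\phi}\,\d t .
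\end{equation}
Plancherel's theorem in $t$ gives $\int\av{\chi(|\Phi|^2+|\widehat F|^2)}\,\d s\lesssim\lambda^{-1}$.

\textbf{Step 3: Using the Dirichlet condition.}
Let $0<\phi_0<\pi/2$. As $w(z(s))=0$, we can integrate by parts in the second term of \eqref{eq:Phi}. The Cauchy--Schwarz inequality then shows that $\Phi(s,\phi)\to0$ as $\im\phi\to-\infty$, uniformly for $|\re\phi|\leq\phi_0$. By Cauchy's theorem,
\[
\int_{-\phi_0}^{\phi_0}\Phi(s,\phi)\,\d\phi=\i\int_0^\infty\Phi(s,\phi_0-\i t)-\Phi(s,-\phi_0-\i t)\,\d t .
\]
Use the first formula of \eqref{eq:two} at $\phi_0-\i t$ and the second one at $-\phi_0-\i t$, then integrate against $|\chi'(\phi_0)|\,\d\phi_0$. This gives
\begin{equation}\label{eq:constraint}
\av{\chi\Phi}(s)=\int R\big(\omega(z(s)-X)\big)\,\d\mu(X),
\end{equation}
where
\[
R(Y)\triangleq\frac{\i}{2\pi}\int_{\phi Y_1>0}|\chi'(\phi)|\int_0^\infty e^{\i e_{\phi-\i t}\cdot Y}\,\d t\,\d\phi .
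\]
Only vectors $Y$ with $Y_1\neq0$ and $Y_2\leq|Y_1|\tan\vartheta_0$ occur. For these, and for $\phi\in\operatorname{supp}\chi'$ with $\phi Y_1>0$, we have $Y_1\sin\phi-Y_2\cos\phi\geq c|Y|$. Hence
\[
\im(e_{\phi-\i t}\cdot Y)\geq c|Y|\sinh t,\qquad|\partial_\phi(e_{\phi-\i t}\cdot Y)|\geq c|Y|\cosh t .
\]
The first bound justifies the use of Fubini's theorem and controls $R$ near $0$, where its singularity is at most logarithmic. The second allows repeated integration by parts in $\phi$. For every $N$, we get
\begin{equation}\label{eq:R}
|R(Y)|\lesssim|Y|^{-1/4}(1+|Y|)^{-N},\qquad|\nabla R(Y)|\lesssim|Y|^{-1}(1+|Y|)^{-N}.
\end{equation}
By Schur's test, the contributions of $\varphi$ and $F$ to \eqref{eq:constraint} are $O(\lambda^{-1})$ and $O(\lambda^{-3/2})$ in $L^2(\d s)$. Multiplying \eqref{eq:trPhi} by $\chi\overline\Phi$ and integrating, we deduce that $\sup_s\av{\chi|\Phi|^2}\lesssim\lambda^{-1}$.

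Now put $\psi\triangleq ae^{-\i\omega s}\Phi$, $q\triangleq ae^{-\i\omega s}\varphi$, $G\triangleq e^{-\i\omega s}(a\widehat F+a'\Phi)$ and $r\triangleq\av{\chi\psi}$. These functions vanish for $s\notin[1,2]$, and $I(\omega)=|\int q\,\d s|$. We have shown that
\begin{gather}
\label{eq:tr}
(\partial_s+\i\omega b)\psi=q+G,\\
\label{eq:sizes}
\|q\|_{L^2}\lesssim1,\qquad\|r\|_{L^2}\lesssim\lambda^{-1},\qquad\int\av{\chi(|\psi|^2+|G|^2)}\,\d s\lesssim\lambda^{-1}.
\end{gather}
Since $|a(s)-a(s')|\lesssim|s-s'|^{1/2}$, we also have
\begin{equation}\label{eq:r}
r(s')=\int R\big(\omega(z(s')-z(s))\big)e^{-\i\omega(s'-s)}q(s)\,\d s+O_{L^2}(\lambda^{-3/2}).
\end{equation}
Finally, testing \eqref{eq:tr} against a bounded function $\Psi(s,\phi)$ that is Lipschitz in $s\in[0,3]$ yields
\begin{equation}\label{eq:test}
\int q\av{\chi\overline\Psi}\,\d s=-\int\av{\chi\psi\,\overline{(\partial_s+\i\omega b)\Psi}}\,\d s-\int\av{\chi G\overline\Psi}\,\d s .
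\end{equation}

\textbf{Step 4: Averaging over an octave.}
We claim that, for every bounded $D(s,\phi)$ independent of $\omega$,
\begin{equation}\label{eq:avg}
\int_\lambda^{2\lambda}\Big|\int\av{\chi b\psi D}\,\d s\Big|^2\d\omega\lesssim\lambda^{-1}\|D\|_b^2 .
\end{equation}
Let $c$ have norm $1$ in $L^2(\lambda,2\lambda)$. Set $\tilde\psi(t)\triangleq\int_\lambda^{2\lambda}c(\omega)e^{\i\omega t}\psi\,\d\omega$, and define $\tilde q,\tilde r,\tilde G$ likewise. Then $(b\partial_t+\partial_s)\tilde\psi=\tilde q+\tilde G$, whence
\[
\frac12\frac{\d}{\d t}\int\av{\chi b|\tilde\psi|^2}\,\d s=\re\int\tilde q\,\overline{\tilde r}+\av{\chi\tilde G\overline{\tilde\psi}}\,\d s .
\]
By \eqref{eq:sizes} and Plancherel's theorem, the right-hand side is $O(\lambda^{-1})$ in $L^1(\d t)$. The integral on the left tends to $0$ as $t\to-\infty$, by the Riemann--Lebesgue lemma. Thus $\int\av{\chi b|\tilde\psi(0)|^2}\,\d s\lesssim\lambda^{-1}$. Pairing with $D$ and taking the supremum over $c$ proves \eqref{eq:avg}.

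\textbf{Step 5: The H\"older case.}
Suppose that $\vartheta$ is $\beta$-H\"older. Let $h\triangleq\lambda^{-1/(1+2\beta)}$ and $\eps\triangleq h^\beta$, so that $\lambda\eps^2h=1$. The mollification $\vartheta_h$ at scale $h$ satisfies $|\vartheta_h-\vartheta|\leq C_0\eps$ and $|\vartheta_h'|\lesssim\eps/h$. Take
\[
\Psi\triangleq2\pi\eps^{-1}\eta\big((\phi-\vartheta_h(s))/\eps\big),\qquad\eta\in\mathcal C_c^\infty(2C_0,3C_0),\quad\int\eta=1 .
\]
Then $\av{\chi\Psi}=1$, and $b\sim\eps^2$ on the support of $\Psi$. It follows that $\|\Psi\|_b^2\lesssim\eps$, $\|b^{-1}\partial_s\Psi\|_b^2\lesssim\lambda^2\eps$ and $\av{|\Psi|^2}\lesssim\eps^{-1}$. Use \eqref{eq:test}, and apply \eqref{eq:avg} with $D=\overline\Psi$ and $D=b^{-1}\partial_s\overline\Psi$:
\[
\lambda^{-1}\int_\lambda^{2\lambda}I(\omega)^2\,\d\omega\lesssim\eps+(\lambda\eps)^{-1}\lesssim\eps .
\]
This proves the second assertion. We return to the Lipschitz case.

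\textbf{Step 6: A telescoping inequality.}
Write $Qp\triangleq bp-\av{bp}$. Let $p_\lambda(s,\phi)$ solve the linear differential equation
\[
\partial_sp_\lambda=-\lambda Qp_\lambda\quad\mbox{on }[0,3],\qquad p_\lambda(0,\cdot)=1 .
\]
It is the density of a random direction that is redrawn uniformly at rate $\lambda b$. Clearly $\av{p_\lambda}=1$. With $\sigma\triangleq\av{bp_\lambda}$, we have
\begin{equation}\label{eq:duh}
p_\lambda(s,\phi)=e^{-\lambda\int_0^sb}+\lambda\int_0^s\sigma(s')e^{-\lambda\int_{s'}^sb}\,\d s' .
\end{equation}
Picard iteration gives $p_\lambda\geq0$, so $0\leq\sigma\leq2$. By \eqref{eq:duh}, $p_\lambda(s,\cdot)$ is a superposition, with nonnegative weights, of functions $\phi\mapsto\exp(e_\phi\cdot Y)$ with $|Y|\leq3\lambda$. The maximum of such a function is at most $C\lambda^{1/2}$ times its mean. Hence $p_\lambda\lesssim\lambda^{1/2}$, and
\begin{equation}\label{eq:p2}
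\av{p_\lambda^2}\lesssim\lambda^{1/2}.
\end{equation}
Let $p\triangleq p_\lambda$ and $D=D_j\triangleq p_{2\lambda}-p_\lambda$. Then $\av D=0$, $D(0,\cdot)=0$ and $\partial_sD=-\lambda Q(p+2D)$. Multiplying by $D$ and integrating, we find $\int_0^3\av{b(p+2D)D}\,\d s\leq0$. This is the same as
\[
3\|D_j\|_b^2\leq\|p_\lambda\|_b^2-\|p_{2\lambda}\|_b^2 .
\]
Summing over $\lambda=2^j$, we obtain
\begin{equation}\label{eq:tele}
\sum_j\|D_j\|_b^2<\infty .
\end{equation}
Set $d(s)\triangleq\av{bD^2}^{1/2}$ and $m(s)\triangleq\av{e_\phi(p-D)}\in\R^2$. Since $\partial_s(p-D)=2\lambda QD$, we have
\begin{equation}\label{eq:m}
|m|\leq3,\qquad|m'|\lesssim\lambda d,\qquad\sigma=1-z'\cdot m+O(d).
\end{equation}

\textbf{Step 7: Choice of the test function.}
Let $\varpi\triangleq\omega/\lambda\in[1,2]$ and $\Psi\triangleq p+(\i\varpi-1)D$. Direct computation gives
\begin{align*}
(\partial_s+\i\omega b)\Psi&=\i\omega\sigma+\lambda(\i\varpi-1)\{(\i\varpi-2)bD+2\av{bD}\},\\
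\av{\chi\Psi}&=1-\av{(1-\chi)p}+O(d).
\end{align*}
We insert this in \eqref{eq:test} and use \eqref{eq:sizes}, \eqref{eq:r} and \eqref{eq:p2}. The result is
\begin{equation}\label{eq:I}
I(\omega)\lesssim\lambda\Big|\int\av{\chi b\psi D}\,\d s\Big|+\|D\|_b+\lambda^{-1/4}+\|E\|_{L^2(1,2)},
\end{equation}
where
\[
E(s)\triangleq\av{(1-\chi)p}(s)+\i\omega\int_0^3R\big(\omega(z(s')-z(s))\big)e^{-\i\omega(s'-s)}\sigma(s')\,\d s' .
\]
It remains to show that the two terms of $E$ nearly cancel.

\textbf{Step 8: Cancellation.}
Let $\mathcal V$ be the convex hull of $\{e_\phi:|\phi|\leq\vartheta_0\}$. For $u\in\R\setminus\{0\}$ and $Y\in u\mathcal V$, define
\[
k(u,Y)\triangleq\mathbf 1_{u<0}\av{(1-\chi)e^{u-e_\phi\cdot Y}}+\i\varpi e^{-\i\varpi u}R(\varpi Y).
\]
On this set, \eqref{eq:R} gives $|k|\lesssim|u|^{-1/4}(1+|u|)^{-N}$ and $|\nabla_{u,Y}k|\lesssim|u|^{-1}(1+|u|)^{-N}$. We claim that
\begin{equation}\label{eq:cancel}
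\int_\R k(u,uv)\,\d u=0\qquad\mbox{for all }v\in\mathcal V .
\end{equation}
Let $B(\phi)\triangleq1-e_\phi\cdot v$. The first term of $k$ contributes $\av{(1-\chi)/B}$. For the second, insert a factor $e^{-\delta|u|}$, integrate in $u$ first and let $\delta\to0$. Its contribution is
\[
\frac{\i}{2\pi}\int_0^{\pi/2}|\chi'(\phi)|\int_0^\infty\frac1{B(\phi-\i t)}-\frac1{B(-\phi-\i t)}\,\d t\,\d\phi .
\]
As $0<|v|\leq1$, the zeros of $B$ have real part $\arg v$ modulo $2\pi$, and $1/B$ decays exponentially away from the real axis. Cauchy's theorem on the half-strip below $[\phi,2\pi-\phi]$ shows that the last expression equals $-\av{(1-\chi)/B}$. This proves \eqref{eq:cancel}.

For $s\in[1,2]$, let $Z(u)\triangleq\lambda(z(s+u/\lambda)-z(s))\in u\mathcal V$. By \eqref{eq:duh},
\[
E(s)=\int_{0\leq s+u/\lambda\leq3}k(u,Z(u))\,\sigma(s+u/\lambda)\,\d u+O(e^{-c\lambda}).
\]
By \eqref{eq:m}, replacing $\sigma(s+u/\lambda)$ with $1-m(s)\cdot Z'(u)$ makes an error $O((1+|u|)\|D\|_b)$ in $L^2(\d s)$. Therefore
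\[
E(s)=\mathcal J(Z)+O_{L^2}(\|D\|_b+\lambda^{-1}),\qquad\mathcal J(Z)\triangleq\int_\R k(u,Z(u))\big(1-m(s)\cdot Z'(u)\big)\,\d u .
\]
Write $v_h(s)\triangleq(z(s+h)-z(s))/h\in\mathcal V$ and $Z_t(u)\triangleq uv_{1/\lambda}+tW(u)$, where $W(u)\triangleq u(v_{u/\lambda}-v_{1/\lambda})$. Then $Z_1=Z$, $Z_t(u)\in u\mathcal V$ for $0\leq t\leq1$, and $\mathcal J(Z_0)=0$ by \eqref{eq:cancel}. Differentiate in $t$ and integrate the term containing $W'$ by parts. There is no boundary term at $u=0$, since $kW=O(|u|^{3/4})$. We get
\[
\frac{\d}{\d t}\mathcal J(Z_t)=\int_\R(\nabla_Yk\cdot W)(1-m\cdot Z_t')+(\partial_uk+\nabla_Yk\cdot Z_t')\,m\cdot W\,\d u .
\]
As $|Z_t'|\leq1$, it follows that
\begin{equation}\label{eq:E}
\|E\|_{L^2(1,2)}\lesssim\|D_j\|_b+\lambda^{-1}+\rho_j,\qquad\rho_j\triangleq\int_\R\frac{\|v_{u/\lambda}-v_{1/\lambda}\|_{L^2(\R)}}{(1+|u|)^2}\,\d u .
\end{equation}

\textbf{Step 9: Conclusion.}
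We finish with a standard square function estimate, of the type found in \cite{Dor85}. The function $v_{u/\lambda}-v_{1/\lambda}$ is obtained from $z'-e_0\in L^2(\R)$ by a Fourier multiplier bounded by
\[
C\min\{1,\ (1+|u|)|\xi|/\lambda,\ (1+|u|^{-1})\lambda/|\xi|\}.
\]
The squares of these bounds add up, over $\lambda=2^j$, to $O(1+|\log|u||)$. By Plancherel's theorem and Minkowski's inequality, $\sum_j\rho_j^2<\infty$. Now \eqref{eq:I}, \eqref{eq:avg} and \eqref{eq:E} give
\[
\lambda^{-1}\int_\lambda^{2\lambda}I(\omega)^2\,\d\omega\lesssim\|D_j\|_b^2+\rho_j^2+2^{-j/2},
\]
which is summable by \eqref{eq:tele}.
\end{proof}

\section{Slow modes and lower bounds on the decay}\label{sec:lower}

For large $j$, let $k_j$ minimize $\gamma$ over $\mathbb L\cap[2^j,2^{j+1}]$. By \eqref{eq:slow},
\begin{equation}\label{eq:kj}
\gamma(k_j)\lesssim\gamma_j\to0 .
\end{equation}
We first show that boundary waves of frequency $k_j$ have small extensions to $\Omega$. By Caccioppoli's inequality, multiplying a function by a fixed cutoff equal to $1$ near $\Gamma_0$ and to $0$ near $\Gamma_1$ increases $N_k$ by at most a constant factor.

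\begin{lemma}\label{lem:ext}
Let $k\geq1$. Every $\theta\in H^1(\Gamma_0)$ has an extension $U\in V$ that vanishes near $\Gamma_1$ and satisfies $N_k(U)\lesssim k\gamma(k)^{1/2}[\theta]_k$.
\end{lemma}

\begin{proof}
By the Riesz theorem, there are $U_0,F\in L^2(\Omega)$ with $\|U_0\|_\Omega^2+\|F\|_\Omega^2\leq\gamma(k)[\theta]_k^2$ and
\[
\int_{\Gamma_0}\theta\,\partial_\nu w\,\d s=\int_\Omega U_0(\Delta+k^2)w+kFw\,\d X\qquad\mbox{for all }w\in\mathcal W .
\]
Let $U_1\in H^1(\Omega)$ solve $\Delta U_1=-k^2U_0-kF$, with traces $\theta$ on $\Gamma_0$ and $0$ on $\Gamma_1$. Green's formula gives $\int_\Omega(U_1-U_0)\Delta w\,\d X=0$. Since $\Delta\mathcal W=L^2(\Omega)$, we have $U_1=U_0$, and so $(\Delta+k^2)U_0=-kF$. Now cut $U_0$ off near $\Gamma_1$.
\end{proof}

\begin{lemma}\label{lem:normal}
Fix $n\in\mathbb L$ and let $k\to+\infty$ along a sequence in $\mathbb L$. If $u=u_k\in V$ satisfies $N_k(u)=o(k)$ and $u_{|\Gamma_0}=e^{\pm\i(k+n)s}$, then $\|\partial_\nu u\|_{\Gamma_0}=o(k)$.
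\end{lemma}

\begin{proof}
We may assume that $u=0$ near $\Gamma_1$. Green's formula gives $\|\nabla u\|_\Omega^2\leq o(k^2)+C\|\partial_\nu u\|_{\Gamma_0}$. On $\Gamma_0$ we have $k^2|u|^2-|\partial_su|^2=O(k)$. Thus \eqref{eq:rellich}, with $h$ transversal, yields
\begin{equation}\label{eq:normal}
\|\partial_\nu u\|_{\Gamma_0}^2\lesssim o(k^2)+k\Big|\int_{\Gamma_0}(h\cdot\tau)\im(\overline u\,\partial_\nu u)\,\d s\Big| .
\end{equation}
Hence $\|\partial_\nu u\|_{\Gamma_0}=O(k)$ and $\|\nabla u\|_\Omega=o(k)$. For any smooth real function $\eta$,
\[
\int_{\Gamma_0}\eta\im(\overline u\,\partial_\nu u)\,\d s=\im\int_\Omega\overline u\,\{\nabla\eta\cdot\nabla u+\eta(\Delta+k^2)u\}\,\d X=o(k).
\]
So the bounded sequence $k^{-1}\im(\overline u\,\partial_\nu u)$ tends weakly to $0$ in $L^2(\Gamma_0)$, and the last term of \eqref{eq:normal} is $o(k^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nonexp}]
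The first assertion was proved in Subsection \ref{sec:prel}. Let $k=k_j$, and let $U$ be the extension of $e^{\i ks}$ given by Lemma \ref{lem:ext}. Then $[U,-\i kU]\in\D(\A)$ has norm at least $k\sqrt L$. By \eqref{eq:kj} and Lemma \ref{lem:normal},
\[
(\A-\i k)[U,-\i kU]=\big[0,\big(-(\Delta+k^2)U,\ \partial_\nu U\big)\big]=o(k)\quad\mbox{in }\H .
\]
The resolvent is therefore unbounded on $\i\R$, which rules out exponential stability.
\end{proof}

On a star-shaped shell, these quasimodes come with true eigenvalues, one in each octave.

\begin{proposition}\label{prop:eig}
Assume \eqref{eq:star}. For all large $j$, $\A$ has an eigenvalue $\i\omega_j$ with $|\omega_j-k_j|\leq1$, whose real part $\delta_j$ satisfies $0<\delta_j\lesssim\gamma_j$.
\end{proposition}

\begin{proof}
Write $k=k_j$, fix $0<c_1<\min\{c_0,\pi/L,1\}$ and let $|\omega-k|\leq c_1$. For $\theta\in H^1(\Gamma_0)$, let $u$ solve \eqref{eq:bulk} with $F=0$, and put $\Lambda_\omega\theta\triangleq\partial_\nu u_{|\Gamma_0}$. Applying Lemma \ref{lem:mor} to $u-U$, with $U$ as in Lemma \ref{lem:ext}, we find
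\begin{equation}\label{eq:flux}
\|u\|_\Omega+\|u\|_{\Gamma_1}\lesssim\gamma(k)^{1/2}[\theta]_k .
\end{equation}

\textbf{Step 1: Existence.}
Let $T_\omega\triangleq-\partial_{ss}-\omega^2$. The operators $T_\omega+\Lambda_\omega:H^2(\Gamma_0)\to L^2(\Gamma_0)$ form a holomorphic Fredholm family of index $0$. We claim that $\|\Lambda_\omega T_\omega^{-1}\|_{L^2\to L^2}\to0$ as $j\to\infty$, uniformly on the circle $|\omega-k|=c_1$.

On the span of the modes $e^{\i ns}$ with $||n|-k|>n_0$, this norm is $O(1/n_0)$ by Lemma \ref{lem:mor}. The number of remaining modes is bounded in terms of $n_0$, and $|n^2-\omega^2|\gtrsim k$ for each of them. For these modes, \eqref{eq:flux} gives $N_k(u)\lesssim k\|u\|_\Omega=o(k)$. Lemma \ref{lem:normal} then gives $\Lambda_\omega e^{\i ns}=o(k)$ along any choice of points $\omega$ on the circles. The claim follows.

Consequently, $(T_\omega+\Lambda_\omega)^{-1}=T_\omega^{-1}+o(1/k)$ on the circle, as operators on $L^2(\Gamma_0)$. But $\oint T_\omega^{-1}e^{\i ks}\,\d\omega=-(\pi\i/k)e^{\i ks}$. So $(T_\omega+\Lambda_\omega)^{-1}$ cannot be holomorphic in the disc, and $T_\omega+\Lambda_\omega$ has a kernel at some point $\omega=\omega_j$ of the disc. By \eqref{eq:bulk}--\eqref{eq:string}, $\i\omega_j$ is an eigenvalue of $\A$.

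\textbf{Step 2: Real part.}
Take $\theta$ in that kernel, with $\|\theta\|_{\Gamma_0}=1$. Lemma \ref{lem:mor} gives $\|T_k\theta\|_{\Gamma_0}\lesssim k+\|\theta'\|_{\Gamma_0}$, while $\|\theta'\|_{\Gamma_0}^2\leq k^2+\|T_k\theta\|_{\Gamma_0}$. Hence $\|T_k\theta\|_{\Gamma_0}\lesssim k$, which implies $[\theta]_k\lesssim1$. Test $\P_{\omega_j}u=0$ against $u$ and take the imaginary part: $2\delta_j\|u\|_H^2=\alpha\|u\|_{\Gamma_1}^2$. Now \eqref{eq:flux} and \eqref{eq:kj} give $\delta_j\lesssim\gamma_j$. Finally, $\delta_j>0$ because $\A$ has no imaginary spectrum.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{th:main}, and of Theorem \ref{th:holder}(a)]
By Propositions \ref{prop:sum} and \ref{prop:eig}, $\sum_{j\geq j_0}\delta_j<\infty$ for some $j_0\geq1$. The resolvent at $\i\re\omega_j$ has norm at least $1/\delta_j$. The bound in Theorem \ref{th:main}(b) therefore forces $1/M(2^{j+2})\lesssim\delta_j$, and \eqref{eq:M} follows.

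Next, evaluating on eigenvectors gives
\begin{equation}\label{eq:low}
\|\S_t\A^{-1}\|\gtrsim2^{-j}e^{-\delta_jt}\qquad\mbox{for all }t\geq0,\ j\geq j_0 .
\end{equation}
Suppose that $\|\S_t\A^{-1}\|=O(e^{-g(t)})$. Let $\delta_j^*\triangleq\min_{j_0\leq l\leq j}\delta_l$ and $t_j\triangleq j/\delta_j^*$, which increases to infinity. By \eqref{eq:low}, $g(t)\leq C+j+\delta_j^*t$, so $g\leq C+2j$ on $[0,t_j]$. Summation by parts gives
\[
\int_{t_{j_0}}^\infty\frac{g(t)^2}{t^2}\,\d t\lesssim\sum_{j>j_0}j^2\Big(\frac1{t_{j-1}}-\frac1{t_j}\Big)\lesssim1+\sum_{j\geq j_0}\frac j{t_j}=1+\sum_{j\geq j_0}\delta_j^*<\infty .
\]
If $\Gamma_0$ is of class $\mathcal C^{1,\beta}$, then $\delta_j\lesssim2^{-j\beta/(1+2\beta)}$. Choosing $2^j\sim t^{2+1/\beta}$ in \eqref{eq:low} proves Theorem \ref{th:holder}(a).
\end{proof}

\section{Corrugated obstacles and fast decay}\label{sec:upper}

We place on the unit circle one small grating for each octave $[\lambda,2\lambda]$, $\lambda=2^j$. It is described by a length $\ell=\ell_j$, a slope $\eps=\eps_j$ and an integer $K=K_j$, chosen in one of two ways:
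\begin{enumerate}[label=(\Alph*)]
\item $\ell_j\geq j^{-2}$ with $\sum\ell_j<\infty$; $\eps_j\geq1/j$ with $\eps_j\to0$; and $K_j=\lambda$.
\item $\ell_j=j^{-2}$, $\eps_j=\lambda^{-\mu}$ and $K_j=\lceil\lambda^\kappa\rceil$, where $0<\kappa<\mu<1/2$.
\end{enumerate}
The profile of the grating is
\[
f(x)\triangleq\eps\Big\{\frac{\sin Kqx}{Kq}+\frac{\sin(K+1)qx}{(K+1)q}\Big\},\qquad q\triangleq2\lambda\eps^2 .
\]
It satisfies $|f|\leq2A$, where $A\triangleq\eps/(Kq)=(2K\lambda\eps)^{-1}$. In both cases $q\geq\lambda^c$ for some $c>0$, and $A\lesssim\lambda^{-1/2}$. The profile is so shallow that the relevant interior waves hardly see it. However, the beat between its two frequencies modulates the arclength, and hence the phase of the boundary wave, by an amount of order one.

Fix $\zeta\in\mathcal C_c^\infty(-1,1)$ with $0\leq\zeta\leq1$ and $\zeta=1$ on $[-3/4,3/4]$. Fix a smooth function $\Theta(t)\geq\max\{t^2,25\}$, equal to $25$ for $|t|\leq4$ and to $t^2$ for $|t|\geq6$. Choose disjoint arcs of the unit circle, indexed by $j\geq j_0$ and accumulating at a single point, such that the $j$-th one reads $y=\sqrt{1-x^2}$, $|x|\leq7\ell$, in suitably rotated coordinates. Replace it with
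\begin{equation}\label{eq:cap}
y=\sqrt{1-\ell^2\Theta(x/\ell)}+\zeta\Big(\frac x{4\ell}\Big)f(x).
\end{equation}
This defines $\Gamma_0$. We let $\Gamma_1$ be the circle of radius $2$, and $\Omega$ the domain between the two curves.

For large $j_0$, $\Gamma_0$ is a polar graph, and it lies in the closed unit disc since $A=o(\ell^2)$. It differs from the circle by smooth perturbations with disjoint supports, whose $\mathcal C^1$ norms are $O(\ell_j+\eps_j)$. Thus $\Gamma_0$ is $\mathcal C^1$, it is smooth except at one point, and it tends to the circle in $\mathcal C^1$ as $j_0\to\infty$. We take $j_0$ so large that
\begin{equation}\label{eq:round}
L\leq7,\qquad|X\cdot\nu+1|\leq\delta,\qquad|X\cdot\tau|\leq\delta\quad\mbox{on }\Gamma_0,\qquad\delta\triangleq10^{-3}.
\end{equation}
In particular, $\Omega$ is a star-shaped shell. The $\mathcal C^{1,\beta}$ norms of the perturbations are $O(1+\eps(Kq)^\beta)$. In case (B), $\Gamma_0$ is therefore $\mathcal C^{1,\beta}$ provided that
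\begin{equation}\label{eq:mu}
(1+2\beta)\mu\geq(1+\kappa)\beta .
\end{equation}

\begin{proposition}\label{prop:res}
In both cases, $\|(\A-\i\omega)^{-1}\|\lesssim(\eps_j\ell_j)^{-1}$ for all $j\geq j_0$ and all real $\omega$ with $2^j\leq|\omega|\leq2^{j+1}$.
\end{proposition}

We first explain how the remaining statements follow from this estimate.

\begin{proof}[Proof of sufficiency in Theorem \ref{th:main}, and of Theorem \ref{th:holder}(b)]
Assume \eqref{eq:M}. Then $d_j\triangleq\max\{1/M(2^j),j^{-2}\}$ is summable. For large $j$, the sequences
\[
\eps_j\triangleq\max\Big\{\frac1j,\ \Big(\sum_{l\geq j}d_l\Big)^{1/2}\Big\},\qquad\ell_j\triangleq\frac{d_j}{\eps_j}
\]
satisfy (A), and $(\eps_j\ell_j)^{-1}\leq M(2^j)$. This proves Theorem \ref{th:main}(b).

Assume \eqref{eq:g}. Replacing $g$ with $\max\{g,t^{1/4}\}$, we may suppose that $t_n\triangleq\inf\{t\geq1:g(t)\geq n\}\leq n^4$. We have
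\[
\sum_{n\geq1}\frac n{t_n}=\int_1^\infty\Big(\sum_{t_n<t}n\Big)\frac{\d t}{t^2}\leq\int_1^\infty\frac{g(t)^2}{t^2}\,\d t<\infty .
\]
Choose $C_n\geq1$ increasing to infinity with $\sum nC_n/t_n<\infty$. Define a nondecreasing function $M$, constant on $[0,e]$, by
\[
\frac1{M(\omega)}\triangleq\sum_{l\geq n/2}\frac{C_l}{t_l}\qquad\mbox{for }e^{n-1}<\omega\leq e^n,\quad n\geq1 .
\]
It satisfies \eqref{eq:M}, and $M(e^{n+1})=o(t_n/n)$. Take the domain constructed above for this $M$. By the Batty--Duyckaerts theorem \cite[Theorem 1.5]{BD08}, there is $c>0$ such that, for large $t$, $\|\S_t\A^{-1}\|\lesssim1/\omega$ whenever
\[
M(\omega)\{\log(1+M(\omega))+\log(1+\omega)\}\leq ct .
\]
For $n=\lfloor g(t)\rfloor$ and $\omega=e^{n+1}$, the left-hand side is $o(t_n)$, and $t_n\leq t$. Hence $\|\S_t\A^{-1}\|\lesssim e^{-g(t)}$, which proves Theorem \ref{th:main}(a).

Finally, let $0<p<2+1/\beta$. Choose $\mu$ with $\beta/(1+2\beta)<\mu<\min\{1/2,1/p\}$, then $\kappa\in(0,\mu)$ satisfying \eqref{eq:mu}. In case (B), the resolvent is $O(|\omega|^{1/p})$ at infinity. By \cite[Theorem 2.4]{BT10}, this is equivalent to $\|\S_t\A^{-1}\|=O(t^{-p})$.
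\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:res}]
By conjugation, we may take $\omega\in[\lambda,2\lambda]$. Since $\A$ has no imaginary spectrum, only large $j$ matter.

\textbf{Step 1: Reduction to $\P_\omega$.}
This reduction is standard; compare \cite{AL14}. Put $M\triangleq(\eps\ell)^{-1}$ and suppose that
\begin{equation}\label{eq:goal}
\|\P_\omega^{-1}\|_{H\to H}\lesssim M/\omega .
\end{equation}
The inequality $\|u\|_V^2\leq\omega^2\|u\|_H^2+|\langle\P_\omega u,u\rangle_{V',V}|$ gives $\|\P_\omega^{-1}\|_{H\to V}\lesssim M$. Duality gives $\|\P_\omega^{-1}\|_{V'\to H}\lesssim M$, and the same inequality then gives $\|\P_\omega^{-1}\|_{V'\to V}\lesssim\omega M$. The solution of $(\A-\i\omega)[u,v]=[u_0,v_0]$ is
\[
u=\P_\omega^{-1}v_0+\frac\i\omega(u_0-\P_\omega^{-1}A_0u_0),\qquad v=-\i\omega\P_\omega^{-1}v_0-\P_\omega^{-1}A_0u_0 .
\]
So \eqref{eq:goal} implies the proposition.

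If \eqref{eq:goal} fails, then along a sequence $\omega\to+\infty$ there are solutions of \eqref{eq:bulk}--\eqref{eq:string} with $\|u\|_H=1$ and $\|(F,G)\|_H=o(\lambda\eps\ell)$. Testing against $u$ and using Lemma \ref{lem:mor}, we get
\begin{equation}\label{eq:apriori}
\|u\|_{\Gamma_1}^2=o(\eps\ell),\qquad\|u\|_V=\omega+o(1),\qquad\|\partial_\nu u\|_{\Gamma_0}\lesssim\lambda .
\end{equation}

\textbf{Step 2: The boundary wave reaches the grating.}
Multiplying \eqref{eq:string} by $\overline\theta$ shows that $\int_{\Gamma_0}\omega^2|\theta|^2-|\theta'|^2\,\d s=O(\lambda)$. We use this in \eqref{eq:rellich} with $h=X$, as in \cite{Van22}. The integral over $\Gamma_1$ is at most $o(\omega^2)$, so \eqref{eq:round} and \eqref{eq:apriori} give
\[
2\omega^2\|u\|_\Omega^2+(1-2\delta)\|\partial_\nu u\|_{\Gamma_0}^2\leq(3\delta+o(1))\omega^2 .
\]
Eventually, then, $\|\theta\|_{\Gamma_0}^2\geq0.99$ and $\|\partial_\nu u-G\|_{\Gamma_0}\leq0.06\,\omega$.

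Let $s\in[-L/2,L/2]$ vanish at the center of the $j$-th grating and increase with $x$ there. Write
\[
\theta=a_+e^{\i\omega s}+a_-e^{-\i\omega s},\qquad a_\pm\triangleq\tfrac12e^{\mp\i\omega s}\Big(\theta\pm\frac{\theta'}{\i\omega}\Big).
\]
By \eqref{eq:string}, $|a_\pm'|=|\partial_\nu u-G|/(2\omega)$. Thus $a_\pm$ are bounded in $H^1$, and $|a_\pm(s)-a_\pm(0)|\leq0.06$. Since $\sup|\theta|\geq(0.99/7)^{1/2}>0.37$, we obtain
\begin{equation}\label{eq:reach}
|a_+(0)|+|a_-(0)|\geq1/4 .
\end{equation}

\textbf{Step 3: Plane waves over the grating.}
Translate the coordinates of \eqref{eq:cap} vertically, so that the central part of the $j$-th arc is $I\triangleq\{y=f(x),\ |x|\leq3\ell\}$. Then $\Gamma_0\subset\{y\leq2A\}$. The function $f'^2$ is $\eps^2(1+\cos qx)$ plus three harmonics of size $\eps^2$ and frequency at least $2Kq$. Let $\bar s$ be the mean of $\sqrt{1+f'^2}$, and let $t\triangleq\omega/(4\lambda)\in[1/4,1/2]$. Expanding the square root gives, uniformly on $I$,
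\begin{equation}\label{eq:phase}
\omega s=\omega\bar sx+t\sin qx+O(K^{-1}+\eps^2),\qquad\omega\bar s=\omega+(t+o(1))q .
\end{equation}
For $m\in\mathbb Z$, put $\xi_m\triangleq\omega\bar s+(m-1)q$. Then $|\xi_m-\omega|\geq q/5$, and $\xi_m<\omega$ exactly when $m\leq0$. Let $\eta(\xi)\triangleq\sqrt{\omega^2-\xi^2}$, taken in $\R_+\cup\i\R_+$ for real $\xi$ and continued holomorphically near each $\xi_m$ that we use. For $|\xi-\xi_0|<q/10$, we have $|\eta(\xi)|\sim\lambda\eps$. Set
\[
v_\xi^0\triangleq e^{\i\xi x}\,\frac{\sin(\eta(\xi)y)}{\eta(\xi)} .
\]
We want a solution $v_\xi$ of $(\Delta+\omega^2)v_\xi=0$ such that, for real $\xi$, uniformly on $y=f(x)$,
\begin{equation}\label{eq:vxi}
v_\xi=O(\lambda^{-3/2}),\qquad(\partial_y-f'\partial_x)v_\xi=e^{\i\xi x}+o(1).
\end{equation}
Since $\lambda\eps A\leq1/K$, the function $v_\xi^0$ has the second property, and its trace is $O(A)$. In case (A), we can therefore take $v_\xi\triangleq v_\xi^0$.

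In case (B), we correct the trace by a finite Rayleigh expansion. Fix an integer $n\geq2/\kappa$. For a trigonometric polynomial $c=\sum c_me^{\i mqx}$ of degree $O(K)$, let $|c|_1\triangleq\sum|c_m|$ and
\[
\mathcal Ec\triangleq\sum_mc_me^{\i(\xi+mq)x+\i\eta(\xi+mq)y},\qquad\mathcal Tc\triangleq\sum_{l=1}^n\frac{(\i f)^l}{l!}\sum_mc_m\eta(\xi+mq)^le^{\i mqx}.
\]
As $Kq=o(\lambda)$, we have $|\eta(\xi+mq)|\sim\lambda\eps(1+|m|)^{1/2}$, so $A|\eta(\xi+mq)|\lesssim K^{-1/2}$. Consequently, $\mathcal Tc$ has degree $O(K)$ and $|\mathcal Tc|_1\lesssim K^{-1/2}|c|_1$. For real $\xi$, Taylor's formula in $y$ shows that the traces of $\mathcal Ec$ and $v_\xi^0$ on $y=f(x)$ are, respectively,
\[
e^{\i\xi x}(c+\mathcal Tc)+O(K^{-n/2}|c|_1)\qquad\mbox{and}\qquad e^{\i\xi x}c^0+O(AK^{-n}).
\]
Here $c^0$ is a polynomial in $f$ and $\eta(\xi)$, of degree $O(K)$ as a trigonometric polynomial, with $|c^0|_1\lesssim A$. Take $c\triangleq\sum_{l<n}(-\mathcal T)^lc^0$ and $v_\xi\triangleq v_\xi^0-\mathcal Ec$. The trace of $v_\xi$ is $O(AK^{-n/2})=O(\lambda^{-3/2})$, and $(\partial_y-f'\partial_x)\mathcal Ec=O(K^{-1/2})$ on the graph. Thus \eqref{eq:vxi} holds. The coefficients $c_m$ are holomorphic in the disc $|\xi-\xi_0|<q/10$, where $|c|_1\lesssim A$.

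\textbf{Step 4: Localization into beams.}
Call a quantity \emph{negligible} if it is $O(\lambda^{-N})$ for every $N$. Define
\[
\tilde v\triangleq\int_\R W(\xi)v_\xi\,\d\xi,\qquad W(\xi)\triangleq\frac\ell{2\pi}\,\widehat\zeta\big(\ell(\xi-\xi_0)\big)\,\zeta\big(q^{-1/2}(\xi-\xi_0)\big).
\]
Then $\|W\|_{L^1}\lesssim1$. Since $q^{1/2}\ell$ grows like a power of $\lambda$, the integral $\int We^{\i\xi x}\,\d\xi$ equals $e^{\i\xi_0x}\zeta(x/\ell)$ up to a negligible error.

Each exponential in $v_\xi$ gives rise to a beam. The two beams coming from $v_\xi^0$ are bounded by $C/(\lambda\eps)$. The suprema of the others over $y\geq-4A$ add up to $O(A)$. By Cauchy's estimates, each beam has the form
\[
e^{\i\xi_mx}\iint\zeta(x'/\ell)\,\mathsf a(\xi)\,e^{\i(\xi-\xi_0)(x-x')\pm\i\eta(\xi+mq)y}\,\d\xi\,\d x',
\]
where $\mathsf a$ is supported in $|\xi-\xi_0|\leq q^{1/2}$ and $\mathsf a^{(l)}=O(q^{-l/2})$. We examine it in the region $|x|\leq2$, $y\geq-4A$.

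If $m\leq0$, then $\eta$ is real and $\eta^{(l)}=O(|\eta'|q^{1-l})$ for $l\geq1$. Put $T\triangleq\pm\eta'(\xi_m)y$. When $|x+T|\geq2\ell$, the $\xi$-derivative of the phase is at least $c\ell(1+|T|)$ in modulus. Each integration by parts in $\xi$ then gains a factor $(q^{1/2}\ell)^{-1}$. So the beam and its derivatives are negligible outside the strip $|x+T|\leq2\ell$. This strip has slope $\sim\eps(1+|m|)^{1/2}$ and width $O(\ell\eps(1+|m|)^{1/2})$. Its axis meets the unit disc, so it crosses $\Gamma_1$ transversally.

If $m\geq1$, the beam is negligible for $y\geq q^{1/2}/|\eta(\xi_m)|$, by exponential decay. For smaller $y$, the factor $e^{\i\eta y}$ can be included in $\mathsf a$. So the beam and its derivatives are negligible outside the set $|x|\leq2\ell$, $y\leq C\lambda^{-1/2}$, which does not meet $\Gamma_1$.

Since $A/\eps=o(\ell)$, all the beams are negligible where $|y|\leq4A$ and $|x|\geq3\ell$. Let $v\triangleq\zeta_0(y/A)\tilde v$, where $\zeta_0$ is smooth, equal to $1$ on $[-3,\infty)$ and to $0$ on $(-\infty,-4]$. Points of $\overline\Omega$ with $-4A\leq y\leq-3A$ satisfy $|x|\geq3\ell$. Hence $(\Delta+\omega^2)v$ is negligible in $\Omega$. Likewise, $v$ and $\nabla v$ are negligible on $\Gamma_0\setminus I$. By \eqref{eq:vxi},
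\begin{equation}\label{eq:v0}
\|v\|_{\Gamma_0}\lesssim\lambda^{-3/2},\qquad\partial_\nu v\,\d s=-\{e^{\i\xi_0x}\zeta(x/\ell)+o(1)\}\,\d x\quad\mbox{on }I .
\end{equation}
Adding the contributions of the beams, and using $\lambda^{-1/2}\leq\eps$, we also get
\begin{equation}\label{eq:v1}
\|v\|_\Omega+\|v\|_{\Gamma_1}+\lambda^{-1}\|\nabla v\|_{\Gamma_1}\lesssim\frac{(\ell\eps)^{1/2}}{\lambda\eps}+A(\ell\eps\sqrt K)^{1/2}\lesssim\frac1\lambda\Big(\frac\ell\eps\Big)^{1/2}.
\end{equation}

\textbf{Step 5: Conclusion.}
Green's formula reads
\[
\int_{\Gamma_0}\theta\,\partial_\nu\overline v\,\d s=\int_{\Gamma_0}\overline v\,\partial_\nu u\,\d s+\int_{\Gamma_1}\overline v\,\partial_\nu u-u\,\partial_\nu\overline v\,\d s+\int_\Omega F\overline v+u(\Delta+\omega^2)\overline v\,\d X .
\]
By \eqref{eq:apriori}, \eqref{eq:v0}, \eqref{eq:v1} and the Robin condition, the right-hand side is $o(\ell)$. On $I$, we have $a_\pm=a_\pm(0)+o(1)$. By \eqref{eq:phase} and \eqref{eq:v0}, the left-hand side is therefore
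\[
-a_+(0)\int e^{\i qx+\i t\sin qx}\zeta(x/\ell)\,\d x-a_-(0)\int e^{-\i(\omega\bar s+\xi_0)x-\i t\sin qx}\zeta(x/\ell)\,\d x+o(\ell).
\]
One integration by parts shows that the second integral is $O(q\ell/\lambda)=o(\ell)$. Since $q\ell\to\infty$, the first one equals $-\ell J_1(t)\int\zeta+o(\ell)$, where the Bessel function $J_1$ is positive on $[1/4,1/2]$. Hence $a_+(0)\to0$. The estimates used in this step also hold for $\overline u$, and they give $a_-(0)\to0$. This contradicts \eqref{eq:reach} and proves \eqref{eq:goal}.
\end{proof}

\end{document}
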